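# Distributionally Robust Convex Optimization with Overlapping Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiesemann, Kuhn and Sim gave a compact conic reformulation of worst-case expectation constraints for ambiguity sets whose confidence sets are strictly nested or disjoint. We extend their theorem to confidence sets that touch and overlap, and from piecewise affine to conic representable piecewise concave constraint functions. We assume a bounded support and Slater-type conditions. Upper probability bounds may be placed on polyhedral parts of the support or, for piecewise affine functions, on sets that obey the strict nesting condition. If every family of pairwise non-nested confidence sets has an intersection graph of treewidth less than $k$, we obtain an exact conic reformulation of polynomial size, with exponent $O(k)$. For rational polyhedral data, polynomial-time solvability requires even less: it suffices that boundedly many pairwise non-nested sets share a boundary point. The linear growth of the exponents is unavoidable. This holds unconditionally for the size of linear reformulations, and under the Exponential Time Hypothesis for the running time.

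**Keywords.** Distributionally robust optimization, conic optimization, extended formulations, treewidth.

## 1 Introduction

A decision maker who knows only a few features of the distribution of a random vector $\tilde\xi$ can protect a decision $x$ through the constraint

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[v(x,\tilde\xi)\big]\le w, \tag{1}$$

where the ambiguity set $\mathcal P$ collects the distributions with these features. Wiesemann, Kuhn and Sim [18] proposed a standard form for $\mathcal P$ that consists of linear expectation conditions and of bounds on the probabilities of convex confidence sets. Their main result, [18, Theorem 1], turns (1) into a small system of conic constraints. It requires $v$ to be convex and piecewise affine. It also requires the *nesting condition*: of any two confidence sets that meet, one must lie in the interior of the other.

The nesting condition is easily lost. It fails when two neighboring regimes overlap, and when confidence regions from different sources cross. It even fails for nested boxes once a moment bound is added by lifting, because the lifted boxes touch the boundary of the lifted support. For such problems, [18] offers conservative approximations. It also shows that two nested sets with touching boundaries can already cause $\mathcal{NP}$-hardness.

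That hard instance places an *upper* probability bound on a *non-polyhedral* set that touches another boundary. We show that, once this combination is excluded, nesting is only the first level of a hierarchy of tractable cases. Under the conditions of Section 2, our contributions are the following.

1. We derive an exact conic reformulation of (1) whose size is polynomial whenever the *overlap width*, a treewidth parameter of the confidence sets, is bounded. The sets may overlap in arbitrarily large connected clusters, and the dimension is unrestricted. Under the nesting condition the width is one, and we recover the system of [18, Theorem 1].

2. We show that the dual of (1) can be separated by polynomially many convex programs whenever a smaller parameter, the *boundary width*, is bounded. For rational polyhedral data this gives a polynomial-time algorithm.

3. We prove that the exponents in both results must grow linearly with the width. The size bound is unconditional and concerns linear reformulations. The time bound assumes the Exponential Time Hypothesis.

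Nested confidence sets were carried over to chance constraints by Hanasusanto et al. [9]. The event-wise ambiguity sets of Chen et al. [5] allow overlapping sets, but they attach probabilities to latent scenarios and not to the events that $\tilde\xi$ lies in these sets. For strictly nested polyhedra, [18, Theorem 7] treats nonconvex constraint functions with a number of constraints that can be exponential in the number of sets. The closest recent work is by Bertsimas et al. [2]. They study linearly defined, weakly nested confidence sets, with a conic reformulation for concave functions and a global optimization algorithm for nonlinear ones. Our width-one case overlaps with their setting, and our main novelty lies in larger widths. Tian and Zeng [17] handle local information through a convergent primal decomposition method.

Our construction combines disjunctive programming (Balas [1]) with the principle that non-intersecting holes can be convexified separately. Forms of this principle appear in Yang et al. [19] and Joyce and Yang [10]. Treewidth is known to yield compact formulations when the graph records which variables share a constraint, see Kolman and Koutecký [13]. Here every set may involve all coordinates, and the graph records geometric intersections instead. The main new step is a branching scheme based on separating hyperplanes, together with a count of its leaves. Our algorithm enumerates small active sets, in the spirit of Bienstock and Michalka [3] and of LP-type problems [14]. Our size lower bound uses the method of Yannakakis [20] and Fiorini et al. [7].

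Section 2 states the results, and Section 3 gives examples. The proofs are in the appendix.

**Notation.** For a proper cone $\mathcal K$ with dual cone $\mathcal K^*$, we write $a\preceq_{\mathcal K}b$ if $b-a\in\mathcal K$. We write $A\Subset B$ if $A$ lies in the interior of $B$, and $\operatorname{ri}$ for the relative interior. For a vector $\gamma$ and an index set $S$, we put $\gamma(S)=\sum_{i\in S}\gamma_i$.

## 2 Problems with Overlapping Confidence Sets

Let $\mathcal I=\{1,\dots,I\}$. We study the standard ambiguity set of [18],

$$\mathcal P=\Big\{\mathbb P:\ \mathbb E_{\mathbb P}[A\tilde\xi]=b,\quad \mathbb P[\tilde\xi\in\mathcal C_i]\in[\underline p_i,\overline p_i]\ \ \forall i\in\mathcal I\Big\},\qquad \mathcal C_i=\{\xi\in\mathbb R^d: C_i\xi\preceq_{\mathcal K_i}c_i\}, \tag{2}$$

where $\tilde\xi$ includes any auxiliary random variables. We impose the following conditions.

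**(C1)** The set $\mathcal C_I$ is bounded, $\underline p_I=\overline p_I=1$, and every $\mathcal C_i$ is a nonempty subset of $\mathcal C_I$.

The inclusions can be arranged by intersecting each set with the support $\mathcal C_I$. Put $\psi(\xi)=(A\xi,\mathbf 1_{\mathcal C_1}(\xi),\dots,\mathbf 1_{\mathcal C_I}(\xi))$. Let $\mathcal M$ be the convex set of all vectors $\mathbb E_{\mathbb P}[\psi(\tilde\xi)]$, where $\mathbb P$ ranges over the distributions on $\mathcal C_I$.

**(C2)** Some $\mathbb P\in\mathcal P$ satisfies $\mathbb E_{\mathbb P}[\psi(\tilde\xi)]\in\operatorname{ri}\mathcal M$.

**(C3)** For $\xi\in\mathcal C_I$, we have
$$v(x,\xi)=\max_{l=1,\dots,L}\ \max_y\,\{f_l(x,\zeta):\ \zeta=(\xi,y)\in Z_l\}.$$
Here $f_l$ is affine in $x$ and affine in $\zeta$. The set $Z_l=\{\zeta=(\xi,y):\xi\in\mathcal C_I,\ E_l\zeta\preceq_{\mathcal K'_l}e_l\}$ is bounded and projects onto $\mathcal C_I$.

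Thus $v$ is convex in $x$ and is a maximum of conic representable concave functions of $\xi$. Similar representations are studied in [11]. We call $v$ *piecewise affine* if the variables $y$ and the constraints involving $E_l$ are absent, as in [18, Theorem 1].

We replace the nesting condition with the following requirement.

**(T)** Each index $i<I$ is assigned one of three types.

- *Type P (polyhedral).* We have $\mathcal C_i=\{\xi\in\mathcal C_I: h_{im}(\xi)\le0,\ m=1,\dots,M\}$ with affine functions $h_{im}$.
- *Type L (lower bound only).* We have $\overline p_i=1$.
- *Type N (strictly nested).* For every $j\ne i$, we have $\mathcal C_i\Subset\mathcal C_j$, $\mathcal C_j\Subset\mathcal C_i$ or $\mathcal C_i\cap\mathcal C_j=\emptyset$. This type is allowed only if $v$ is piecewise affine.

By repeating inequalities, we may use a common $M\ge2$. The support and the sets of types L and N need not be polyhedral.

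We order the indices by setting $i\prec j$ if $\mathcal C_i\subsetneq\mathcal C_j$, or if $\mathcal C_i=\mathcal C_j$ and $i<j$. A *configuration* is a nonempty, upward closed set $S\subseteq\mathcal I$ for which $\mathcal C_S=\bigcap_{i\in S}\mathcal C_i$ is nonempty. For example, the *pattern* $S(\xi)=\{i:\xi\in\mathcal C_i\}$ of any $\xi\in\mathcal C_I$ is a configuration. We write

$$Z_{Sl}=\{\zeta\in Z_l:\xi\in\mathcal C_S\}=\{\zeta: G_{Sl}\zeta\preceq_{\mathcal K_{Sl}}g_{Sl}\}, \tag{3}$$

where the system on the right consists of $E_l\zeta\preceq_{\mathcal K_l'}e_l$ and the constraints of the minimal members of $S$.

**(C4)** Each system (3) has a solution that satisfies its non-polyhedral constraints strictly.

This condition is void for polyhedral data.

**Remark 1 (Regularity).** Conditions (C2) and (C4) differ from the regularity assumptions stated in [18]. Strict feasibility as in (C4) is used there in the proof of Lemma 1. Their Slater condition concerns only the probability bounds, but dual attainment also needs a condition on $b$. For instance, take the unit disc as support, $\mathbb E[\tilde\xi_1]=1$, $v=\xi_2$ and $w=0$. Then (1) holds, whereas the dual requires $\beta+\sqrt{1+\beta^2}\le0$. We use (C2) only to prove Lemma 1, so any other hypothesis that yields that lemma can replace it.

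By moment duality (Lemma 1), constraint (1) holds if and only if there are $\beta$ and $\kappa,\lambda\in\mathbb R^I_+$ such that, with $\gamma=\kappa-\lambda$,

$$b^\top\beta+\sum_{i\in\mathcal I}\big(\overline p_i\kappa_i-\underline p_i\lambda_i\big)\le w,\qquad \kappa_i=0\ \text{ for all $i$ of type L}, \tag{4}$$

$$\beta^\top A\xi+\gamma(S(\xi))\ge v(x,\xi)\qquad\forall\xi\in\mathcal C_I. \tag{5}$$

The difficulty lies in (5), because the regions with a constant pattern are not convex.

### 2.1 Equivalent Reformulation under Bounded Overlap Width

An *antichain* is a set of pairwise incomparable indices. In its *intersection graph*, two indices are adjacent if their confidence sets meet.

**Definition 1.** The *overlap width* is the least $k\ge1$ such that the intersection graph of every antichain has treewidth at most $k-1$.

The width is one exactly when any two sets are nested or disjoint, with touching boundaries allowed. It is at most two if all these graphs are forests.

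We use two standard properties of graphs of treewidth at most $k-1$, see [6, Chapter 7] and [15]. Their cliques have at most $k$ vertices. Moreover, every vertex set $V$ contains a set $B(V)$ of at most $k$ vertices such that each component of the subgraph induced by $V\setminus B(V)$ has at most $|V|/2$ vertices.

Fix a configuration $S$. Its set of *holes* $\mathcal H(S)$ consists of the maximal elements of
$$\{j\notin S:\ j\text{ has type P},\ \mathcal C_j\cap\mathcal C_S\neq\emptyset\}.$$
This is an antichain, and graph terminology below refers to its intersection graph. For non-adjacent holes $u\ne r$, the sets $\mathcal C_u$ and $\mathcal C_r$ are disjoint, convex and compact. We fix an affine function $\sigma_{ur}$ that is at least $1$ on $\mathcal C_u$ and at most $-1$ on $\mathcal C_r$.

We first list the holes. Call the components of $\mathcal H(S)$ *blocks*. Recursively, if $V$ is a block, call the components of $V\setminus B(V)$ blocks as well. Each hole $u$ belongs to $B(V)$ for exactly one block $V=V(u)$. Put $s(u)=|V(u)|$, and list the holes by nonincreasing $s$, with ties broken once and for all.

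We now build a tree $\mathcal T(S)$. Its nodes are pairs $(O,U)$, where $O$ is given by strict linear inequalities and $U\subseteq\mathcal H(S)$. The root is $(\mathbb R^d,\mathcal H(S))$, and nodes with $U=\emptyset$ are leaves. If $U$ is nonempty and connected, its first element $u$ in the list is the *pivot*. The children of a node are defined as follows.

**(R1)** If $U$ is disconnected, the children are $(O,U')$ for the components $U'$ of $U$.

**(R2)** If $U$ is connected and some element of $U\setminus\{u\}$ is not adjacent to $u$, let the *rival* $r$ be the first such element. The children are
$$\big(O\cap\{\sigma_{ur}>-1\},\ U\setminus\{r\}\big)\qquad\text{and}\qquad\big(O\cap\{\sigma_{ur}<1\},\ U\setminus\{u\}\big).$$

**(R3)** Otherwise, the children are $(O\cap\{h_{um}>0\},\ U\setminus\{u\})$ for $m=1,\dots,M$.

Branching on the inequalities of every hole would create $M^{|\mathcal H(S)|}$ leaves. Combining this with separators gives only the quasi-polynomial bound $I\,M^{O(k\log I)}$. Rule (R2) is what leads to a polynomial bound.

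**Theorem 1 (Equivalent Reformulation).** *Assume (C1)–(C4) and (T). Then (1) holds if and only if there are $\beta$ and $\kappa,\lambda\in\mathbb R^I_+$ that satisfy (4) and have the following property. For every configuration $S$ and every $l$, there are affine functions $F_\nu$ of $\zeta$, one for each node $\nu$ of $\mathcal T(S)$, such that:*

*(a) at the root, $F_\nu(\zeta)=\beta^\top A\xi+\sum_{i\in S}(\kappa_i-\lambda_i)-f_l(x,\zeta)$;*

*(b) at an (R1) node, $F_\nu$ is the sum of the functions of its children;*

*(c) at an (R2) or (R3) node, $F_\nu$ equals the function of each child;*

*(d) at a leaf whose set $O=\{\xi:Q\xi<q\}$ meets $\mathcal C_S$, there are $\theta\ge0$, $\eta\ge0$ and $\phi\in\mathcal K_{Sl}^*$ with*
$$F_\nu(\zeta)=\theta+\eta^\top(q-Q\xi)+\phi^\top(g_{Sl}-G_{Sl}\zeta)\qquad\text{identically in }\zeta .$$

*If the overlap width is at most $k$, the number of leaves, summed over all $S$ and $l$, is at most*
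$$L\,(2I)^{14k}M^k .$$
*For $k=1$ it is at most $LI^2M$. Each tree has fewer inner nodes than leaves, and each matrix $Q$ has at most $I$ rows.*

Conditions (a)–(d) are linear equations in $x$, the multipliers and the coefficients of the $F_\nu$, together with cone memberships. The reformulation is therefore linear, conic-quadratic or semidefinite whenever the data are. The trees do not depend on $x$. Their construction requires only enumeration and convex feasibility and separation problems. We have not optimized the constant $14$.

In the setting of [18, Theorem 1], all indices $i<I$ can be given type N. There are then $I$ configurations and no holes, so every tree is a single leaf. Comparing coefficients in (a) and (d) gives precisely the system of that theorem.

### 2.2 Exact Solution under Bounded Boundary Width

If we ask for an algorithm instead of a single conic program, a local condition is enough.

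**Definition 2.** The *boundary width* is the least $\delta\ge1$ such that no antichain of more than $\delta$ confidence sets has a common boundary point. Boundaries are taken relative to $\mathcal C_I$.

Sets with a common boundary point form a clique, so the boundary width never exceeds the overlap width. It can be much smaller. A planar grid of slightly overlapping squares has boundary width at most four, while its overlap width grows with the grid.

**Theorem 2 (Exact Separation).** *Assume (C1)–(C3) and (T), and let $\delta$ be a given bound on the boundary width. Let $n$ be the largest dimension of the vectors $\zeta$.*

*(i) Given $x$, $\beta$ and $\gamma$ with $\gamma_i\le0$ for all $i$ of type L, one can either verify (5) or find a violated linear inequality in $(x,\beta,\gamma)$ that is implied by (5). This takes the exact solution of at most $L(I^2M)^\delta(I+n+2)$ convex programs. Each has a linear objective, linear constraints, and the constraints of one set $Z_l$ and of at most $\delta$ further confidence sets.*

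*(ii) Suppose that all data are rational and all cones are nonnegative orthants. For fixed $\delta$, a linear function of $(x,w)$ can be minimized subject to (1) and to rational linear constraints in polynomial time.*

We do not know whether bounded boundary width also guarantees a conic reformulation of polynomial size.

### 2.3 Lower Bounds

The exponents above are linear in the widths. This cannot be improved by more than a constant factor.

**Theorem 3.** *For every $k\ge2$ and every power of two $M\ge2$, there is a rational polyhedral instance with $I=k+1$, $L=1$, and $O(k^2M^2)$ variables and constraints. It satisfies (C1)–(C4) and (T), and both of its widths are at most $k$. These instances have the following properties.*

*(i) Every polyhedron that projects onto $\{x: x\text{ satisfies (1)}\}$ needs at least $M^{0.58k}-1$ inequalities.*

*(ii) Unless the Exponential Time Hypothesis fails, the left-hand side of (1) cannot be computed for given $x$ in time $f(k)N^{o(k)}$, where $N$ is the input length and $f$ is any computable function.*

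## 3 Expressiveness of the Width Conditions

We assume (C1)–(C4) throughout this section.

**Example 1 (Moments and Nested Polyhedra).** The lifting in [18, Theorem 5] expresses a moment bound on a vector $\tilde z$ through an auxiliary vector $\tilde u$. Let $\mathcal C_I$ be a bounded lifted support. Suppose that we also have two-sided bounds on the probabilities that $\tilde z$ lies in polyhedra $B_1\subseteq\dots\subseteq B_{I-1}$. The sets $\mathcal C_i=\{(z,u)\in\mathcal C_I:z\in B_i\}$ contain entire $u$-fibers of $\mathcal C_I$, so they violate the nesting condition. However, they have type P and overlap width one, and each configuration has at most one hole. Theorem 1 gives an exact reformulation with at most $LIM$ leaves.

**Example 2 (Overlapping Regimes).** Suppose that the regimes of a system are arranged along a path or a tree, and that only the regions of neighboring regimes overlap. Each region may contain its own chain of nested confidence sets. Let all sets have type P or L. An antichain contains at most one set per regime, so the overlap width is at most two. For a cyclic arrangement, such as seasons, it is at most three. In both cases the reformulation is polynomial in the number of regimes.

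**Example 3 (Several Nested Families).** The weak nesting condition of [18, Section 2.2] divides the confidence sets into $J$ groups that each satisfy the nesting condition. An antichain with a common point contains at most one set from each group, so the boundary width is at most $J$. For fixed $J$ and under (T), Theorem 2 thus provides an exact method in place of the conservative approximation in [18]. If each group is a chain, the overlap width is also at most $J$, and Theorem 1 applies.

The marginal median set of [18, Proposition 3] marks a limit of our results. Its halfspaces share a boundary point, and both widths generally grow with the dimension.

## Appendix A: Proofs

We prove Theorem 1 through four lemmas. The first is a standard duality statement.

**Lemma 1.** *Under (C1)–(C3), constraint (1) holds if and only if (4) and (5) hold for some $\beta$ and $\kappa,\lambda\in\mathbb R^I_+$.*

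**Proof.** Taking expectations in (5) and using (4) gives (1).

For the converse, note that $v(x,\cdot)$ is bounded and upper semicontinuous on $\mathcal C_I$. Hence
$$\varphi(\mu)=\sup\big\{\mathbb E_{\mathbb P}[v(x,\tilde\xi)]:\ \mathbb P[\tilde\xi\in\mathcal C_I]=1,\ \mathbb E_{\mathbb P}[\psi(\tilde\xi)]=\mu\big\}$$
is finite and concave on $\mathcal M$. Let $\mathcal B$ be the polyhedron of all $(b,p)$ with $p_i\ge\underline p_i$ for all $i$, and $p_i\le\overline p_i$ for all $i$ not of type L. The left-hand side of (1) equals $\sup_{\mathcal M\cap\mathcal B}\varphi$.

By (C2), $\mathcal B$ meets $\operatorname{ri}\mathcal M$. Fenchel's theorem, in its version with one polyhedral function [16, Theorem 31.1], therefore gives
$$\sup_{\mathcal M\cap\mathcal B}\varphi=\min_{\pi=(\beta,\gamma)}\Big\{\sup_{\mu\in\mathcal B}\pi^\top\mu+\sup_{\mu\in\mathcal M}\big[\varphi(\mu)-\pi^\top\mu\big]\Big\},$$
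and the minimum is attained. The second term equals $\sup_{\xi\in\mathcal C_I}[v(x,\xi)-\beta^\top A\xi-\gamma(S(\xi))]$.

Adding a constant to $\gamma_I$ raises the first term and lowers the second by that constant. We may thus take a minimizer whose second term is zero, which gives (5). Its first term is finite, so $\gamma_i\le0$ for type L. Let $\kappa$ and $\lambda$ be the positive and negative parts of $\gamma$. The first term is then the left-hand side of the inequality in (4), and it is at most $w$ by (1). $\square$

We will twice use the following observation. Let $j$ have type N, and put $S_j=\{i:\mathcal C_j\Subset\mathcal C_i\}$, which contains $I$. By compactness, all points outside $\mathcal C_j$ and sufficiently close to it lie in $\mathcal C_I$ and have pattern $S_j$. We call these points the *collar* of $\mathcal C_j$. Every point of $\mathcal C_j$ lies strictly between two collar points.

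**Lemma 2.** *Assume (C1), (C3) and (T), and let $\gamma_i\le0$ for all $i$ of type L. Then (5) holds if and only if, for every configuration $S$,*
$$\beta^\top A\xi+\gamma(S)\ge v(x,\xi)\qquad\forall\xi\in\mathcal C_S\setminus\textstyle\bigcup_{j\in\mathcal H(S)}\mathcal C_j. \tag{6}$$

**Proof.** To obtain (5) at $\xi$, apply (6) with $S=S(\xi)$.

Conversely, assume (5), and take $S$ and $\xi$ as in (6). Then $S\subseteq S(\xi)$. The difference $S(\xi)\setminus S$ contains no index of type P, because the corresponding set would lie within a hole. If the difference contains only indices of type L, then $\gamma(S(\xi))\le\gamma(S)$, and (6) follows at $\xi$.

Otherwise, let $j$ be maximal among the indices of type N in $S(\xi)\setminus S$. For $i\in S$, the sets $\mathcal C_i$ and $\mathcal C_j$ meet. The relation $\mathcal C_i\Subset\mathcal C_j$ is impossible, since $S$ is upward closed. Hence $S\subseteq S_j\subseteq S(\xi)$. By the maximality of $j$, all indices in $S_j\setminus S$ have type L, so $\gamma(S_j)\le\gamma(S)$. Thus (5) implies the inequality in (6) at every collar point of $\mathcal C_j$. Since type N occurs, $v(x,\cdot)$ is convex, and the inequality extends to $\xi$. $\square$

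Fix $S$ and $l$. For a node $\nu=(O,U)$ of $\mathcal T(S)$, put
$$W_\nu=\Big\{\zeta\in Z_{Sl}:\ \xi\in O\setminus\textstyle\bigcup_{j\in U}\mathcal C_j\Big\}.$$
Let $\mathcal N_\nu$ be the convex cone of affine functions that are nonnegative on $W_\nu$.

**Lemma 3.** *At an (R1) node, $\mathcal N_\nu$ is the sum of the cones of the children. At an (R2) or (R3) node, it is their intersection. Under (C4), at a leaf it consists of the affine functions allowed by condition (d) of Theorem 1.*

**Proof.** At an (R1) node, $W_\nu$ is contained in the set of every child. Hence $\mathcal N_\nu$ contains the cone of every child, and therefore their sum.

Conversely, let $F\in\mathcal N_\nu$. The set $\{\zeta\in Z_{Sl}:\xi\in O,\ F(\zeta)<0\}$ is convex and thus connected. It is covered by the sets $\{\zeta:\xi\in\bigcup_{j\in U'}\mathcal C_j\}$, where $U'$ ranges over the components of $U$. These finitely many sets are closed and pairwise disjoint, so one of them suffices to cover it. Thus $F$ belongs to the cone of one child, and we assign the zero function to the others.

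At an (R2) node, the two halfspaces cover $\mathbb R^d$, and each misses the hole that its child deletes. At an (R3) node, a point of $\mathcal C_I$ lies outside $\mathcal C_u$ exactly when some $h_{um}$ is positive there. In both cases $W_\nu$ is the union of the sets of the children, which proves the second claim.

Finally, consider a leaf. If $O$ misses $\mathcal C_S$, then $W_\nu$ is empty, and (d) imposes nothing. Otherwise $W_\nu$ is nonempty by (C3), and by convexity its closure is $\{\zeta\in Z_{Sl}:Q\xi\le q\}$. Move a point of $W_\nu$ slightly towards the point provided by (C4). The resulting point remains in $W_\nu$ and satisfies all non-polyhedral constraints strictly.

A bounded conic program with such a point has no duality gap, and its dual is solvable (a special case of [16, Theorem 31.1]). Applied to the minimization of $F$ over the closure of $W_\nu$, this shows that $F\in\mathcal N_\nu$ if and only if $F$ has the form in (d). $\square$

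The next lemma is the central estimate. The idea is that a pivot can only outlast many rivals if it reaches far down the list. When it does, every remaining hole that it passes is its neighbor, and the bound on cliques limits how often this can happen.

**Lemma 4.** *If the overlap width is at most $k$, then $\mathcal T(S)$ has at most $(2I)^{13k}M^k$ leaves.*

**Proof.** We may assume that $\mathcal H(S)\ne\emptyset$. Put $H=\lfloor\log_2I\rfloor+1$ and $D=kH$.

*Step 1: Blocks.* Block sizes at least halve in each step of the recursion, so each hole lies in at most $H$ blocks. Every block $V$ satisfies
$$\sum_{r\in V}s(r)^2\le2k|V|^2. \tag{7}$$
Indeed, $B(V)$ contributes at most $k|V|^2$. By induction, the components $V'$ of $V\setminus B(V)$ contribute at most $\sum_{V'}2k|V'|^2\le 2k\cdot\frac{|V|}2\cdot|V|$.

Next, if $U$ is connected with pivot $u$, then
$$U\subseteq V(u). \tag{8}$$
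To see this, let $V$ be the smallest block containing $U$. Then $U$ meets $B(V)$, since otherwise it would lie in a smaller block. The elements of $B(V)$ precede all other elements of $V$ in the list. Hence $u\in B(V)$, that is, $V=V(u)$.

*Step 2: Encoding a leaf.* Consider the path from the root to a leaf. Its last inner node has $U=\{u^*\}$ for some hole $u^*$, and $u^*$ belongs to every earlier set $U$.

Along the path, the pivot can only move forward in the list. We group the (R2) and (R3) nodes of the path into *phases* $t=1,2,\dots$, one for each distinct pivot $u_t$. By (8), $u^*\in V(u_t)$. So $u_t$ lies in $B(V)$ for one of the at most $H$ blocks $V$ containing $u^*$, and there are at most $D$ phases.

Call phase $t$ *lost* if it ends at an (R2) node where the path deletes the pivot. In that case, let $n_t\ge1$ be the number of nodes in the phase. At the first $n_t-1$ of them, the path deletes the rival. Put $n_t=0$ for all other $t\le D$.

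At an (R3) node, the pivot is adjacent to all later pivots. The pivots of the (R3) nodes on the path therefore form a clique, so there are at most $k$ such nodes. Record the choices of $m$ at these nodes in a vector in $\{1,\dots,M\}^k$, padded arbitrarily.

This vector, the hole $u^*$ and the vector $(n_1,\dots,n_D)$ determine the path:

- at an (R1) node, the path enters the component containing $u^*$;
- at an (R2) node, it deletes the pivot exactly if this is the $n_t$-th node of the current phase $t$;
- at an (R3) node, it follows the next recorded choice.

*Step 3: Bounding the product of the $n_t$.* In this step, $t$ ranges over the lost phases. Let $r_t$ be the rival at the last node of phase $t$, and put $\rho_t=s(u_t)/s(r_t)\ge1$.

We claim that each real number $\tau$ lies in at most $k$ of the intervals $(s(r_t),s(u_t)]\subseteq(1,I]$. Suppose that $\tau$ lies in the intervals of the phases $t<t'$. Then $s(u_{t'})\ge\tau>s(r_t)$, so $u_{t'}$ precedes $r_t$ in the list. At the last node of phase $t$, the hole $u_{t'}$ belongs to $U\setminus\{u_t\}$, and $r_t$ is the first element of this set that is not adjacent to $u_t$. Hence $u_{t'}$ is adjacent to $u_t$. The pivots whose intervals contain $\tau$ thus form a clique, which proves the claim. Integrating against $\mathrm d\tau/\tau$ gives
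$$\prod_t\rho_t\le I^k. \tag{9}$$

Each of the $n_t-1$ rivals $r$ deleted in phase $t$ precedes $r_t$, so $\rho_t^{-1}\le s(r)/|V(u_t)|$. By (8), the block $V(u_t)$ contains both $r$ and $u^*$. No hole is deleted twice, and hence (7) gives
$$\sum_t\frac{n_t-1}{\rho_t^2}\le\sum_{V\ni u^*}\ \sum_{r\in V}\frac{s(r)^2}{|V|^2}\le2kH=2D, \tag{10}$$
where $V$ ranges over blocks. Since $\rho_t\ge1$, we have
$$n_t\le\rho_t^2\Big(1+\frac{n_t-1}{\rho_t^2}\Big)\le\rho_t^2\exp\Big(\frac{n_t-1}{\rho_t^2}\Big).$$
By (9) and (10), it follows that $\prod_tn_t\le\Lambda$, where $\Lambda=I^{2k}e^{2D}$.

*Step 4: Counting.* The number of vectors $(n_1,\dots,n_D)$ of nonnegative integers with $\prod_{t=1}^D\max\{n_t,1\}\le\Lambda$ is at most
$$\sum_{n_1,\dots,n_D\ge0}\frac{\Lambda^2}{\prod_{t=1}^D\max\{n_t,1\}^2}=\Lambda^2\Big(1+\frac{\pi^2}6\Big)^D\le I^{4k}(3e^4)^D\le I^{4k}(2I)^{8k}.$$
Here we used $3e^4<2^8$ and $2^D\le(2I)^k$. There are at most $I$ choices of $u^*$ and $M^k$ recorded vectors. The number of leaves is thus at most $I^{4k+1}(2I)^{8k}M^k\le(2I)^{13k}M^k$. $\square$

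**Proof of Theorem 1.** By Lemmas 1 and 2, constraint (1) is equivalent to the solvability of (4) together with (6) for all configurations $S$. By (C3), condition (6) says that, for every $l$, the function in (a) belongs to the cone $\mathcal N_\nu$ of the root. By Lemma 3 and induction from the leaves, this holds exactly when there are functions satisfying (a)–(d).

A configuration is determined by its minimal members. These form an antichain of pairwise intersecting sets, so there are at most $k$ of them. Hence there are at most $I^k$ configurations, and Lemma 4 gives the general bound.

For $k=1$, there are at most $I$ configurations, and the holes of each are pairwise disjoint. Each tree then has $\max\{1,M|\mathcal H(S)|\}\le IM$ leaves.

Finally, every inner node has at least two children, and every inequality added to $O$ deletes a hole. This proves the last two assertions. $\square$

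**Proof of Theorem 2.** Fix $l$. For $\zeta\in Z_l$, put
$$a(\zeta)=f_l(x,\zeta)-\beta^\top A\xi,\qquad \Delta(\zeta)=a(\zeta)-\gamma(S(\xi)),\qquad \Delta^*=\sup_{Z_l}\Delta .$$
Constraint (5) holds if and only if $\Delta^*\le0$ for every $l$.

*The procedure.* Choose a set $T\subseteq\mathcal I\setminus\{I\}$ of at most $\delta$ indices, a set $J$ of at most $\delta$ indices of type P, and an inequality $m(j)$ for each $j\in J$. There are at most $I^\delta(IM)^\delta$ choices. For each, consider the convex set
$$R=\{\zeta\in Z_l:\ \xi\in\mathcal C_i\ \ \forall i\in T,\quad h_{j,m(j)}(\xi)>0\ \ \forall j\in J\}.$$
One convex program, which maximizes the smallest slack of the strict inequalities, shows that $R$ is empty or finds a point $\zeta^\circ\in R$. In the latter case, the closure $\overline R$ is obtained by making the strict inequalities weak. With at most $n+1$ further programs, we find the point $\zeta_R\in\overline R$ that maximizes $(a(\zeta),\zeta_1,\zeta_2,\dots)$ lexicographically.

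For $0<\epsilon\le1$, the point $\zeta_R+\epsilon(\zeta^\circ-\zeta_R)$ lies in $R$. Each confidence set is closed and convex, so this point has a constant pattern $S_R$ for all small $\epsilon>0$. We find $S_R$ with at most $I$ one-dimensional programs.

The number $\Delta_R=a(\zeta_R)-\gamma(S_R)$ is the limit of $\Delta$ along this segment, so $\Delta_R\le\Delta^*$. The same limit shows that every solution $(x',\beta',\gamma')$ of (5) satisfies
$$f_l(x',\zeta_R)\le\beta'^\top A\xi_R+\gamma'(S_R). \tag{11}$$
The given point violates (11) if $\Delta_R>0$. To prove (i), it thus remains to show that $\Delta_R=\Delta^*$ for some choice.

*Correctness.* The limits of convergent maximizing sequences for $\Delta$ form a nonempty compact set. Let $\zeta^*$ be its lexicographically largest point. Choose a maximizing sequence that converges to $\zeta^*$. After passing to a subsequence, it has a constant pattern $S$, and it violates a fixed inequality $m(j)$ of each $j\notin S$ of type P. In particular, $\Delta^*=a(\zeta^*)-\gamma(S)$.

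Call $i$ *active* if $\xi^*$ lies on the boundary of $\mathcal C_i$ relative to $\mathcal C_I$. For inactive $i$, membership in $\mathcal C_i$ is constant near $\xi^*$ within $\mathcal C_I$, and it agrees with $S$.

No active index $j\notin S$ has type N. Otherwise the sequence would eventually lie in the collar of $\mathcal C_j$, so that $S=S_j$. As $v$ would be piecewise affine, we would have $\zeta=\xi$, and $\zeta^*$ would lie strictly between two collar points. At these points, $\Delta$ equals the affine function $a-\gamma(S)$ and is at most $\Delta^*$. Both would therefore be maximizers, and one of them would be lexicographically larger than $\zeta^*$.

Let $T$ consist of the minimal elements among the active indices in $S$. Let $J$ consist of the maximal elements among the active indices of type P outside $S$. Both are antichains with the common boundary point $\xi^*$, so each has at most $\delta$ members. The associated set $R$ contains the sequence, and hence $\zeta^*\in\overline R$.

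If $\zeta\in R$ is close to $\zeta^*$, then $S\subseteq S(\xi)$, and all indices in $S(\xi)\setminus S$ have type L. Consequently,
$$\Delta(\zeta)\ge a(\zeta)-\gamma(S)\qquad\text{for all }\zeta\in R\text{ near }\zeta^*. \tag{12}$$
It follows that $a(\zeta)\le a(\zeta^*)$ for all $\zeta\in\overline R$ near $\zeta^*$. If equality holds, then (12) shows that $\zeta$ is the limit of a maximizing sequence, so $\zeta$ is lexicographically at most $\zeta^*$.

Thus $\zeta^*$ is a local lexicographic maximizer of $(a(\zeta),\zeta)$ on $\overline R$. As $\overline R$ is convex and $a$ is affine, it is the global one, that is, $\zeta_R=\zeta^*$. Applying (12) along the segment gives $\Delta_R\ge\Delta^*$. This proves (i).

For (ii), all these convex programs are linear programs of polynomial size, and $\zeta_R$ is a vertex of the polytope $\overline R$. The possible inequalities (11) therefore form a finite family, each of polynomial encoding length. Together with (4), the sign constraints and the given linear constraints, they describe the feasible set in the variables $(x,w,\beta,\kappa,\lambda)$. Part (i) separates over this polyhedron in polynomial time. For rational polyhedra with a known polynomial bound on the encoding length of each inequality, polynomial-time separation implies polynomial-time linear optimization [8, Theorem 6.4.9]. Lemma 1 completes the proof. $\square$

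**Proof of Theorem 3.** *The instance.* Let $\xi=(z,r,s)$. The vector $z$ has components $z_{ia}$ for $1\le i\le k$ and $z_{ia,jb}$ for $1\le i<j\le k$, where $a,b\in\{1,\dots,M\}$. The support is given by $z\ge0$, $r,s\in[0,1]$ and
$$\sum_az_{ia}=1-r,\qquad\sum_bz_{ia,jb}=z_{ia},\qquad\sum_az_{ia,jb}=z_{jb}.$$
There are no expectation conditions. For $i\le k$, we take the set of type P
$$\mathcal C_i=\{\xi\in\mathcal C_I:\ z_{ia}+s\le1\ \ \forall a\},\qquad[\underline p_i,\overline p_i]=[0,\tfrac12].$$
Finally, let $v(x,\xi)=x^\top z+(2k+1)r-(2k+3)s$ and $w=k+\frac12$.

For $\alpha\in\{1,\dots,M\}^k$, let $z^\alpha$ be the $0/1$ vector whose nonzero components are the $z_{i\alpha_i}$ and the $z_{i\alpha_i,j\alpha_j}$. The point $(z^\alpha,0,1)$ lies in the support but in none of $\mathcal C_1,\dots,\mathcal C_k$. Mix the point mass there, in equal parts, with any distribution whose moment vector lies in $\operatorname{ri}\mathcal M$. The result belongs to $\mathcal P$ and verifies (C2). The other conditions are immediate. Antichains have at most $k$ members, so both widths are at most $k$.

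*The worst-case expectation.* Put $\omega(x)=\max_\alpha x^\top z^\alpha$. We claim that
$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[v(x,\tilde\xi)]\ge w+\tfrac12\,\omega(x),\qquad\text{with equality if }\|x\|_1\le1. \tag{13}$$
For the inequality, place mass $\frac12$ on each of $(0,1,0)$ and $(z^\alpha,0,\epsilon)$, and let $\epsilon\downarrow0$. The first point lies in all of $\mathcal C_1,\dots,\mathcal C_k$ and the second in none, so these distributions belong to $\mathcal P$.

Now let $\|x\|_1\le1$, so that $|\omega(x)|\le1$. Let $c(\xi)$ be the number of sets among $\mathcal C_1,\dots,\mathcal C_k$ that contain $\xi$. We show that
$$v(x,\xi)\le\omega(x)+\frac{2k+1-\omega(x)}k\,c(\xi)\qquad\forall\xi\in\mathcal C_I. \tag{14}$$

- If $c(\xi)=k$, then $v\le(1-r)+(2k+1)r\le2k+1$.
- If $0<c(\xi)<k$, then some $z_{ia}$ exceeds $1-s$, so $r<s$ and $v\le1$. The right-hand side of (14) is at least $\omega(x)+2\ge1$.
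- If $c(\xi)=0$, then again $r<s$, and there is $\alpha$ with $z_{i\alpha_i}>1-s$ for all $i$. The support equations give $z_{i\alpha_i,j\alpha_j}>1-2s$, and all components that vanish in $z^\alpha$ are less than $s$. Hence $\|z-z^\alpha\|_\infty\le2s$, and $v\le\omega(x)+2s+(2k+1)s-(2k+3)s=\omega(x)$.

Since $\mathbb E_{\mathbb P}[c(\tilde\xi)]\le k/2$ for all $\mathbb P\in\mathcal P$, taking expectations in (14) proves (13).

*Proof of (i).* Identify each $\alpha$ with a vector in $\{0,1\}^t$, where $t=k\log_2M$, by encoding its components in binary. Every quadratic polynomial in these bits is a sum of functions of two components of $\alpha$, and is therefore a linear function of $z^\alpha$. For a sufficiently small $\epsilon>0$ and every $\alpha'\in\{0,1\}^t$, we can thus choose $x^{\alpha'}$ with $\|x^{\alpha'}\|_1\le1$ and
$$-(x^{\alpha'})^\top z^\alpha=\epsilon\,(1-\alpha^\top\alpha')^2\qquad\forall\alpha\in\{0,1\}^t.$$
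By (13), each $x^{\alpha'}$ satisfies (1), and each inequality $-x^\top z^\alpha\ge0$ is valid for all solutions of (1).

Suppose that these solutions form the projection of a polyhedron with $K$ inequalities and any number of equations. By Farkas' lemma, each function $-x^\top z^\alpha$ agrees on this polyhedron with a nonnegative combination of the $K$ slacks and the constant $1$. Evaluating at preimages of the points $x^{\alpha'}$ expresses the matrix $[(1-\alpha^\top\alpha')^2]_{\alpha,\alpha'}$ as a sum of at most $K+1$ nonnegative rank-one matrices.

Kaibel and Weltge [12] show that at least $1.5^t$ combinatorial rectangles are needed to cover all pairs with $\alpha^\top\alpha'=0$ without covering a pair with $\alpha^\top\alpha'=1$. The supports of our rank-one matrices form such a cover. Hence $K+1\ge1.5^t\ge M^{0.58k}$.

*Proof of (ii).* Take a $k$-partite graph, and add isolated vertices until each class has size $M$, a power of two. Put $x_{ia,jb}=(kM)^{-2}$ if vertex $a$ of class $i$ is adjacent to vertex $b$ of class $j$. Set all other components of $x$ to zero. Then $\|x\|_1\le1$, and $\omega(x)=\binom k2(kM)^{-2}$ exactly when the graph has a $k$-clique. By (13), the left-hand side of (1) decides whether such a clique exists. Under the Exponential Time Hypothesis, this cannot be decided in time $f(k)N^{o(k)}$ for any computable $f$, see [4] and [6, Chapter 14]. The reduction has polynomial size and preserves $k$, which proves (ii). $\square$
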